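# Multi-Resolution Streaming with Access Control in Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study layered streaming over a complete overlay with upload constraints, when peers must learn nothing about the layers they have not subscribed to. Peers follow the protocol, but may pool their observations according to an arbitrary collusion pattern. Assuming that each peer shares an independent private key with the source, we determine the secrecy capacity region for any number of layers and any upload capacities. The converse allows interaction, randomization and coding across layers, yet the region is achieved by coding each layer separately over two hops. Without shared keys, the region remains an outer bound and is achievable up to a factor $k_n/(k_n+1)$, where $k_n$ is the number of peers demanding the highest resolution. In that setting, coding across layers can be strictly better than coding them separately.

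## I. Introduction

A layered video stream lets one source serve several resolutions at once. Karagöz, Yavuz, Ho and Effros [1] found the capacity region for such a stream in the peer-to-peer model of [2], where any two nodes can communicate and only uploads are limited. They showed that routing achieves it. When the high-resolution peers are short of upload capacity, their scheme recruits low-resolution peers to relay the upper layers. These helpers receive, in the clear, content that they did not subscribe to.

We ask which rates remain achievable when every peer, and every coalition from a given family, must stay ignorant of the layers above its own. Helpers can still carry secret shares. However, the same peer is now a receiver for some layers and an eavesdropper for others, and randomness delivered for one layer might be reused for another. It is therefore unclear whether the layers can still be treated separately.

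Without secrecy, two-hop routing [3] is optimal for a single session [4] and for sessions with identical or disjoint receiver sets [5]. Secure network coding was introduced in [6]. With unequal link capacities or restricted wiretap sets, the cut-set bound is not tight and finding the secrecy capacity is NP-hard [7]. When intermediate nodes generate keys, even one secure unicast is as hard as general multiple unicast [8]. Key distribution against eavesdropping nodes is treated, under connectivity conditions, in [9], [10]. The closest works in motivation are [11], which gives an encryption-based scheme for tiered access to wireless video, and [12], which treats layered decoding and layered secrecy on broadcast channels. Neither gives a capacity region for networks of upload-limited peers, and we know of no earlier work that does.

In this paper we find that region exactly when each peer shares a private key with the source. Its form says that all the untrusted help in the network acts as a single trusted relay, serving every layer. The capacity of this relay is the total upload lent to it minus the largest contribution of any coalition. We then remove the shared keys at a cost of a factor $k_n/(k_n+1)$ in rate, and show by example that separate coding of the layers is then no longer optimal.

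## II. Problem Definition

Node $0$ is the source and $P=\{1,\dots,k\}$ is the set of peers. Any node can send to any other, and node $i$ has upload capacity $C_i\ge0$. The source holds independent, uniformly distributed layers $x=(x_1,\dots,x_n)$. The peers demanding $x_j$ form the set $X_j$, where
$$P=X_1\supseteq\dots\supseteq X_n\neq\emptyset .$$
Let $k_j=|X_j|$; the source is not counted. The *level* $r(i)$ of peer $i$ is the largest $j$ with $i\in X_j$. For $A\subseteq P$, put $r(A)=\max_{i\in A}r(i)$, with $r(\emptyset)=0$. We write $z(A)=\sum_{i\in A}z_i$ for a vector $z$, and use subscripts such as $x_{\le j}$ for tuples.

A *collusion pattern* is a nonempty family $\mathcal A$ of subsets of $P$ that is closed under taking subsets. Its members are called *coalitions*. The pattern $\{\emptyset\}$ imposes no secrecy, while the sets of size at most one describe curious peers that do not collude.

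Each peer $i$ holds a key $R_i$. The source knows these keys and has private randomness $R_0$. The variables $R_0,\dots,R_k$ are uniform on finite sets chosen by the scheme, and are independent of each other and of $x$. In particular, no two peers start with a common secret.

A scheme of duration $b>0$ is a finite sequence of messages, each with a predetermined sender, receiver and finite alphabet. Each message is a function of what its sender knows at that point. The *view* $K_i$ consists of $R_i$ and all messages received by peer $i$, and $K_A=(K_i)_{i\in A}$. Throughout, **message lengths and information quantities are divided by $b$**.

The vector $\mathbf L=(L_1,\dots,L_n)\ge0$ is *achievable* if for every $\epsilon>0$ some scheme has the following properties.

*i) Rate:* $H(x_j)\ge L_j-\epsilon$ for every $j$.

*ii) Upload:* the messages sent by node $i$ have total length at most $C_i+\epsilon$.

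*iii) Decoding:* $H(x_{\le r(i)}\mid K_i)\le\epsilon$ for every peer $i$.

*iv) Access control:* $I(x_{>r(A)};K_A\mid x_{\le r(A)})\le\epsilon$ for every $A\in\mathcal A$.

Our constructions satisfy iii) and iv) with $\epsilon=0$.

## III. Approach

This section builds the candidate region from two ways of delivering a layer. Proofs of all lemmas are deferred to the Appendix.

Let $L_\Sigma=\sum_jL_j$. Following [1], define the margins
$$N_j=L_\Sigma+\sum_{l=j}^n(k_l-1)L_l-C_0-C(X_j).$$
A positive $N_j$ measures the help that $X_j$ and the source need from the other peers.

The first method uses no outside help. The source gives a piece of $x_j$ to a member of $X_j$, which copies it to the other $k_j-1$ members. Alternatively, the source makes these copies itself.

The second method spreads shares over arbitrary peers. Its efficiency is described by
$$G(z)=\min_{A\in\mathcal A}z(P\setminus A),\qquad z\in\mathbb R_{\ge0}^k .$$
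The next lemma is the coset code of Ozarow and Wyner [13], with some coordinates taken from the keys.

**Lemma 1.** *Let $w\in\mathbb Z_{\ge0}^k$, let $\sigma\le G(w)$ be a positive integer, and let $A^*\in\mathcal A$. Over any finite field with at least $w(P)$ elements, $\sigma$ uniform symbols can be delivered to $X_j$ so that every coalition disjoint from $X_j$ learns nothing about them. The source sends $w(P\setminus A^*)$ symbols and peer $i$ sends at most $k_jw_i$. The only shared key used is $w_i$ symbols of $R_i$ for each $i\in A^*$.*

Suppose that peer $i$ lends capacity $g_i$ to the second method, and that a portion of $x_j$ of rate $s_j$ is delivered this way. This suggests the following region.

**Definition 1.** $\mathcal R$ is the set of $\mathbf L\ge0$ with $C_0\ge L_\Sigma$ for which there exist $0\le g_i\le C_i$ $(i\in P)$ and $0\le s_j\le L_j$ such that
$$\sum_{l=j}^n(k_l-1)s_l\ \ge\ N_j+g(X_j),\qquad j=1,\dots,n,\tag{1}$$
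$$\sum_{j=1}^nk_js_j\ \le\ G(g).\tag{2}$$

We also need a description that lists the load on each node. Below, $a_{ij}$ is the rate of the piece of $x_j$ copied by node $i$ under the first method.

**Lemma 2.** *$\mathbf L\in\mathcal R$ if and only if there are nonnegative $g_i$, $s_j$ and $a_{ij}$ $(i\in X_j\cup\{0\})$ satisfying (2) and*
$$\begin{aligned}
s_j+\sum_ia_{ij}&=L_j&&(1\le j\le n),\\
L_\Sigma+\sum_j(k_j-1)a_{0j}&\le C_0,\\
g_i+\sum_{j\le r(i)}(k_j-1)a_{ij}&\le C_i&&(i\in P).
\end{aligned}\tag{3}$$

## IV. Converse Bound for the Secrecy Capacity Region

We bound the region one supporting hyperplane at a time, as is done for multilevel diversity coding in [14]. As in [1], we measure how much of each layer reaches peers that do not demand it. The main difference is that the peers are ordered by the price of their upload, rather than by their resolution.

**Theorem 1.** *For any nested demands, upload capacities and collusion pattern, every achievable rate vector lies in $\mathcal R$.*

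*Proof.* Let $\mathbf L$ be achievable. Given prices $\lambda_0,\dots,\lambda_k\ge0$, put
$$m_j=\min_{i\in X_j\cup\{0\}}\lambda_i,\qquad \beta^*=\min\Big\{\sum_{i\in P}\lambda_iz_i:\ z\ge0,\ G(z)\ge1\Big\}.$$
If $P\in\mathcal A$, then $G\equiv0$ and we set $\beta^*=\infty$. Otherwise the minimum is attained at some $z^*$. We claim that
$$\sum_{i=0}^k\lambda_iC_i\ \ge\ \sum_{j=1}^nL_j\Big[\lambda_0+\min\{(k_j-1)m_j,\ k_j\beta^*\}\Big].\tag{4}$$

Let us first see why this suffices. For fixed $\mathbf L$, let $U$ be the set of capacity vectors for which the system in Lemma 2 is feasible. It is a nonempty polyhedron, closed under increasing any coordinate. If $C\notin U$, then some $\lambda\ge0$ satisfies $\lambda\cdot C<\lambda\cdot C'$ for all $C'\in U$.

For this $\lambda$, treat each layer as follows. If $(k_j-1)m_j\le k_j\beta^*$, set $a_{ij}=L_j$ at a node attaining $m_j$. Otherwise set $s_j=L_j$. Take $g=(\sum_jk_js_j)z^*$, or $g=0$ if $s=0$. The resulting loads form a point of $U$ whose price is the right side of (4), contradicting (4). Hence $C\in U$, that is, $\mathbf L\in\mathcal R$.

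To prove (4), we first cap the peer prices at $\lambda_0$. Put $\beta=\min\{\beta^*,\lambda_0\}$. Given $z\ge0$, write $z=z'+z''$, where $z''$ is the part supported on peers with $\lambda_i>\lambda_0$. By homogeneity of $G$,
$$\sum_{i\in P}\min\{\lambda_i,\lambda_0\}z_i\ \ge\ \beta G(z')+\beta z''(P)\ \ge\ \beta G(z).$$
Capping does not increase the left side of (4) and does not change $m_j$. Replacing $\beta^*$ by $\beta$ does not change the right side, since $m_j\le\lambda_0$. After renumbering the peers, it is therefore enough to prove (4) with $\beta$ in place of $\beta^*$, assuming
$$0\le\lambda_1\le\dots\le\lambda_k\le\lambda_0,\qquad \sum_{i\in P}\lambda_iz_i\ge\beta G(z)\quad\text{for all }z\ge0.\tag{5}$$

Fix a scheme satisfying i)–iv). The constants in $O(\epsilon)$ will depend only on $k$, $n$ and the prices. Let $y_u^v$ be the collection of all messages from peer $u$ to peer $v$. It is a function of $K_u$, and also of $K_v$. Define
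$$f_j=\min X_j,\qquad h_j=H(x_j\mid x_{<j},K_{<f_j}).$$
Thus $f_j$ is a cheapest subscriber of layer $j$, and $m_j=\lambda_{f_j}$.

The following bound on the upload of the expensive nodes does not use secrecy.

**Lemma 3.** *For $0\le i\le k$,*
$$C_0+\sum_{v>i}C_v\ \ge\ H(x)+\sum_{v>i}\Big[H(y^v_{<v},x_{\le r(v)}\mid y^v_{\le i})-H(x_{\le r(v)}\mid K_{<v})\Big]-O(\epsilon).$$

Multiply the $i$th inequality by $\omega_i$, where $\omega_0=\lambda_1$, $\omega_i=\lambda_{i+1}-\lambda_i$ for $0<i<k$, and $\omega_k=\lambda_0-\lambda_k$. These weights are nonnegative, sum to $\lambda_0$, and satisfy $\sum_{i<v}\omega_i=\lambda_v$. Adding the inequalities and applying the chain rule gives
$$\sum_{i=0}^k\lambda_iC_i\ \ge\ \lambda_0H(x)+\sum_{v\in P}D_v-\sum_{v\in P}\lambda_vH(x_{\le r(v)}\mid K_{<v})-O(\epsilon),\tag{6}$$
where
$$D_v=\sum_{1\le u<v}\lambda_uH(y_u^v\mid y^v_{<u})+\lambda_vH(x_{\le r(v)}\mid y^v_{<v}).$$

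For $j\le r(v)$ we have $f_j\le v$. The entropy $H(x_j\mid x_{<j},K_{<v})$ equals $h_j$ if $f_j=v$, and is at most $\epsilon$ if $f_j<v$, by iii). Hence
$$\sum_{v\in P}\lambda_vH(x_{\le r(v)}\mid K_{<v})\le\sum_jm_jh_j+O(\epsilon).\tag{7}$$

Secrecy enters through the next lemma.

**Lemma 4.** *Under (5), every peer $v$ satisfies*
$$D_v\ \ge\ \sum_{j\le r(v)}\Big[m_jh_j+\min\{m_j,\beta\}\big(H(x_j)-h_j\big)\Big]-O(\epsilon).$$

Layer $j$ appears in this bound for exactly $k_j$ peers. Substituting Lemma 4 and (7) into (6), and using $0\le h_j\le H(x_j)$, we get
$$\begin{aligned}
\sum_{i=0}^k\lambda_iC_i&\ge\lambda_0H(x)+\sum_j\Big[(k_j-1)m_jh_j+k_j\min\{m_j,\beta\}\big(H(x_j)-h_j\big)\Big]-O(\epsilon)\\
&\ge\sum_jH(x_j)\Big[\lambda_0+\min\{(k_j-1)m_j,\ k_j\beta\}\Big]-O(\epsilon).
\end{aligned}$$
Applying i) and letting $\epsilon\to0$ proves (4). ∎

## V. A Two-Hop Scheme that Achieves the Secrecy Capacity Region

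We now combine the two methods of Section III.

**Theorem 2.** *With shared keys, every $\mathbf L\in\mathcal R$ is achievable with zero error and zero leakage by a linear two-hop scheme that codes each layer separately. There is a coalition $A^*$ such that only the keys of peers $i\in A^*$ are used, each at asymptotic rate at most $C_i/k_n$.*

*Proof.* Take $g,s,a$ from Lemma 2, and let $A^*$ attain the minimum in $G(g)$. If $s_j>0$, then $G(g)>0$ by (2), and we put $w^j=s_jg/G(g)$. Otherwise put $w^j=0$. Then
$$G(w^j)=w^j(P\setminus A^*)=s_j,\qquad\sum_jk_jw_i^j\le g_i.\tag{8}$$

Split $x_j$ into pieces of rates $s_j$ and $a_{ij}$. Deliver the first piece by Lemma 1, with weights $w^j$ and coalition $A^*$, using fresh randomness and key symbols for each layer. For $i\in X_j$, send the piece of rate $a_{ij}$ to peer $i$, which copies it to the rest of $X_j$. Send the piece of rate $a_{0j}$ directly to every member of $X_j$.

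By (8), the upload of each node is at most the corresponding left side in (3). A peer $i\in A^*$ uses key at rate $\sum_jw_i^j\le g_i/k_n\le C_i/k_n$.

To obtain integer lengths, take a large integer $Q$. Use pieces of $\lfloor Qs_j\rfloor$ and $\lfloor Qa_{ij}\rfloor$ symbols, weights $\lceil Qw_i^j\rceil$, a sufficiently large field $\mathbb F$, and $b=Q\log|\mathbb F|$. The hypothesis of Lemma 1 still holds, and all rates change by $O(1/Q)$.

Finally, let $A\in\mathcal A$ and $j>r(A)$. The uncoded pieces of $x_j$ never reach $A$, and Lemma 1 hides the remaining piece. Different layers use independent data and randomness, so $(K_A,x_{\le r(A)})$ is independent of $x_{>r(A)}$. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1.** *With shared keys, the secrecy capacity region is $\mathcal R$. If $k_n\ge2$, then $\mathbf L$ is achievable if and only if $C_0\ge L_\Sigma$ and some $g$ with $0\le g_i\le C_i$ satisfies*
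$$\sum_{j=1}^n\frac{k_j}{k_j-1}\,(M_j-M_{j+1})\ \le\ \min_{A\in\mathcal A}g(P\setminus A),\tag{9}$$
*where $M_j=\max\{0,\ \max_{l\ge j}(N_l+g(X_l))\}$ and $M_{n+1}=0$.*

*Proof.* It remains to eliminate $s$. Let $T_j$ be the left side of (1). These numbers are nonnegative and nonincreasing, so (1) gives $T_j\ge M_j$. Since $k_j/(k_j-1)$ is nondecreasing in $j$, summation by parts shows that $\sum_jk_js_j$ is at least the left side of (9).

Conversely, $s_j=(M_j-M_{j+1})/(k_j-1)$ satisfies (1) and turns (2) into (9). Write $N_j^g=N_j+g(X_j)$ and $N^g_{n+1}=0$. From $g_i\le C_i$ and $C_0\ge L_\Sigma$ we get
$$M_j-M_{j+1}\le\max\{0,N_j^g-N_{j+1}^g\}\le(k_j-1)L_j,$$
so $s_j\le L_j$. ∎

In the language of [1], the nonzero terms of (9) run along the dominant subsequence of the shifted margins $N_j^g$. In two cases of interest, $g$ can be eliminated as well. The proof is in the Appendix.

**Corollary 2.**

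*(a) If all sets of peers are coalitions, then with or without shared keys, $\mathbf L$ is achievable if and only if $C_0\ge L_\Sigma$ and $N_j\le0$ for every $j$.*

*(b) Let $n=2$ and $k_2\ge2$, and let the peers outside $X_2$ have capacities $c_1\ge\dots\ge c_q$. Let the coalitions be the sets of at most $t$ peers, where $1\le t\le q$. Put $s=\max\{N_2,0\}/(k_2-1)$. With shared keys, $\mathbf L$ is achievable if and only if $C_0\ge L_\Sigma$, $N_1+s\le0$, and*
$$t\Big(k_2s-\sum_{i>d}c_i\Big)\le(d-t)(-N_1-s),\qquad d=t,\dots,q.\tag{10}$$

The condition in (a) is the sufficient condition of [1, Lemma 3], which is thus exactly the price of unrestricted collusion.

To illustrate (b), let $C_0=1$ and $L_1=0$, let the members of $X_2$ have no upload, and give each of the $q$ other peers capacity $c$. Then $L_2=1$ is achievable exactly when $(q-t)c\ge k_2$. Under unrestricted collusion, (a) gives $L_2\le1/k_2$, however large $c$ is.

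## VI. Streaming Without Shared Keys

Suppose now that $R_i$ is private randomness known only to peer $i$, and let $\mathcal R_0$ be the resulting capacity region. We do not determine $\mathcal R_0$ in general, but it is close to $\mathcal R$ when $k_n$ is large.

**Theorem 3.** *For every $\mathbf L\in\mathcal R$ there is a coalition $A^*$ such that $\mathbf L$ is achievable without shared keys once the capacities of the members of $A^*$ are multiplied by $1+1/k_n$. Moreover,*
$$\frac{k_n}{k_n+1}\,\mathcal R\ \subseteq\ \mathcal R_0\ \subseteq\ \mathcal R .$$

*Proof.* Before the scheme of Theorem 2 starts, let each $i\in A^*$ draw the key symbols it needs and send them to the source. This adds asymptotic rate at most $C_i/k_n$ to its upload and changes no peer's view. Multiplying the duration by $1+1/k_n$ gives the first inclusion. The second follows from Theorem 1, since a source that knows the keys may ignore them. ∎

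Call a scheme *separate* if it runs one scheme for each layer, with independent randomness, dividing the upload capacities among these schemes. Theorem 2 shows that separate schemes suffice with shared keys. This fails without them.

**Theorem 4.** *Let the coalitions be the sets of at most one peer.*

*(a) There is a two-layer network with $\mathcal R_0\ne\mathcal R$.*

*(b) There is a three-layer network in which some point of $\mathcal R_0$ is not achievable by separate schemes without shared keys.*

*Proof.* We use the standard key agreement bound of [15], [16] in the following form.

**Lemma 5.** *Consider a scheme without shared keys that carries only $x_j$. Let $Z$, $Z'$ and $A$ be disjoint sets of nodes, where $0\in Z$, $Z'$ meets $X_j$, and $A$ is a coalition disjoint from $X_j$. Suppose all other nodes have capacity zero. Then the messages between $Z$ and $Z'$, counting both directions, have total length at least $H(x_j)-O(\epsilon)$.*

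We refer to this as the cut $(Z,Z';A)$. Given schemes with $\epsilon\to0$, pass to a subsequence along which every link rate converges.

In both examples, each nonzero layer $j$ has rate $1$, the source spends exactly $1$ on it, $k_j\ge2$, and only the source and the level-1 peers can upload. For each $v\in X_j$, the set consisting of $v$ and the level-1 peers must receive rate at least $1$ from the source. Applying this to two different $v$ shows that the source sends rate zero to every member of $X_j$.

(a) Let peers $1,2$ have level 1 and capacity $2$, and let two further peers have level 2 and capacity $0$. Let $C_0=1$. By the illustration following Corollary 2, $(0,1)\in\mathcal R$.

Suppose $(0,1)\in\mathcal R_0$. The cuts $(\{0,2\},\{v\};\{1\})$ for $v\in X_2$ force peer 2 to spend its whole capacity on $X_2$. The cut $(\{0\},\{2,v\};\{1\})$ then forces the source to send rate $1$ to peer 2. By symmetry it also sends rate $1$ to peer 1, which exceeds $C_0$.

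(b) Let peers $1,2,3$ have level 1 and capacities $4,3,2$. Let peer $4$ have level 2 and peers $5,6$ have level 3, all with capacity $0$. Let $C_0=2$ and $\mathbf L=(0,1,1)$.

To achieve $\mathbf L$, peer 1 sends a random bit $\xi$ to the source and to peers $4,5,6$. The source sends $x_2+\xi$ to peer 2 and $x_3+\xi$ to peer 3. These peers forward their bits to $X_2$ and $X_3$ respectively. Every peer decodes its layers, and no single peer learns anything about a higher one.

Now suppose that separate schemes achieve $\mathbf L$, and let $c^j(u,v)$ be the limiting rate from $u$ to $v$ in the scheme for layer $j$. The source must spend at least $1$, and hence exactly $1$, on each of layers 2 and 3. There are five pairs $(j,v)$ with $j\in\{2,3\}$ and $v\in X_j$. For each of them:

1. The cut $(\{0,2,3\},\{v\};\{1\})$ gives $c^j(2,v)+c^j(3,v)\ge1$. Since $C_2+C_3=5$, all five are equalities, and peers 2 and 3 send nothing else.
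2. The cut $(\{0,1,3\},\{v\};\{2\})$ gives $c^j(1,v)+c^j(3,v)\ge1$. Summing, peer 1 spends at least $3$ on peers $4,5,6$. If $\rho_j$ is its rate to $\{0,2,3\}$ in layer $j$, then $\rho_2+\rho_3\le1$.
3. The cut $(\{0\},\{2,3,v\};\{1\})$ gives $c^j(0,2)+c^j(0,3)\ge1$, so $c^j(0,1)=0$.
4. The cut $(\{0,3\},\{1,v\};\{2\})$ now gives $\rho_j+c^j(3,v)\ge1$. Exchanging peers 2 and 3 gives $\rho_j+c^j(2,v)\ge1$.

Steps 1 and 4 imply $\rho_j\ge1/2$, so $\rho_2=\rho_3=1/2$ by step 2. Step 4 then gives $c^j(3,v)\ge1/2$ for all five pairs. Peer 3 thus uploads at least $5/2>C_3$, a contradiction. ∎

## VII. Conclusion

When each peer shares a private key with the source, multi-resolution streaming with access control has a polyhedral capacity region for every collusion pattern, and separate two-hop codes achieve it. Removing the keys costs at most a factor $k_n/(k_n+1)$, and can make it profitable to reuse randomness across layers. The exact region without shared keys remains open for general collusion patterns, as does the case of peers that deviate from the protocol.

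## Appendix

*Proof of Lemma 1.* Let $V$ be a $\sigma\times w(P)$ Vandermonde matrix with distinct evaluation points, so that any $\sigma$ columns are independent. Assign $w_i$ of the $w(P)$ coordinates to peer $i$.

The source forms a vector $c$ as follows. It reserves $\sigma$ coordinates assigned outside $A^*$, which is possible because $w(P\setminus A^*)\ge\sigma$. It fills the coordinates of each $i\in A^*$ from $R_i$, and the other unreserved coordinates from $R_0$. It then chooses the reserved coordinates so that $Vc$ equals the data. The map from the data and the unreserved coordinates to $c$ is a bijection, so $c$ is uniform.

The source sends each peer outside $A^*$ its coordinates; the peers in $A^*$ already know theirs. Every peer sends its coordinates to all members of $X_j$ other than itself, and they compute $Vc$.

A coalition $A$ disjoint from $X_j$ sees only its own coordinates. At least $G(w)\ge\sigma$ coordinates are unseen, and their columns span $\mathbb F^\sigma$. Hence $Vc$ is uniform given what $A$ sees. ∎

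*Proof of Lemma 2.* By the definition of $N_j$, inequality (1) is equivalent to
$$\sum_{l\ge j}(k_l-1)(L_l-s_l)\ \le\ (C_0-L_\Sigma)+\sum_{i\in X_j}(C_i-g_i).\tag{11}$$

Suppose (3) holds. Then $C_0\ge L_\Sigma$, $g_i\le C_i$ and $s_j\le L_j$. Adding the inequalities of (3) over $X_j\cup\{0\}$ and dropping the terms of layers below $j$ gives (11).

Conversely, suppose $\mathbf L\in\mathcal R$. Give the source a budget $C_0-L_\Sigma$ and peer $i$ a budget $C_i-g_i$. For $j=n,n-1,\dots,1$, split $L_j-s_j$ into parts $a_{ij}$, $i\in X_j\cup\{0\}$, charging $(k_j-1)a_{ij}$ to node $i$. By (11), the budget remaining in $X_j\cup\{0\}$ at step $j$ is at least $(k_j-1)(L_j-s_j)$. The split can therefore be made without exceeding any budget. ∎

*Proof of Lemma 3.* Let $S=\{0,i+1,\dots,k\}$. For a set $B$ of peers, let $\ell(B)$ be the total length of the messages sent from $S$ to $B$.

By induction on time, $K_{\le i}$ is determined by $R_1,\dots,R_i$ and the messages from $S$ to $\{1,\dots,i\}$. Hence
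$$\ell(\{1,\dots,i\})\ge H(K_{\le i})-\sum_{u=1}^iH(R_u).\tag{12}$$

Fix $v>i$ and put $W=(y^v_{<v},x_{\le r(v)})$. The view $K_v$ consists of $R_v$, $y^v_{\le i}$ and the messages from $S$ to $v$. Also $H(W\mid K_v)\le\epsilon$, and $W$ contains $y^v_{\le i}$. Therefore
$$\ell(\{v\})+H(R_v)\ \ge\ H(K_v\mid y^v_{\le i})\ \ge\ H(W\mid y^v_{\le i})+H(K_v\mid W)-\epsilon.\tag{13}$$
Since $W$ is a function of $(K_{<v},x_{\le r(v)})$,
$$H(K_v\mid W)\ \ge\ H(K_v\mid K_{<v},x_{\le r(v)})\ \ge\ H(K_v\mid K_{<v})-H(x_{\le r(v)}\mid K_{<v}).$$

Substitute this into (13), sum over $v>i$, and add (12). The terms $H(K_{\le i})$ and $H(K_v\mid K_{<v})$ add up to $H(K_P)$. The views $K_P$ contain $R_1,\dots,R_k$, and some peer decodes all of $x$. By independence,
$$H(K_P)-\sum_{u\in P}H(R_u)\ge H(x)-\epsilon .$$
Finally, ii) gives $\ell(P)\le C_0+\sum_{v>i}C_v+(k+1)\epsilon$. ∎

*Proof of Lemma 4.* Fix $v$, and write $l=r(v)$ and $y_u=y_u^v$. Nestedness gives $f_1\le\dots\le f_l\le v$. For a peer $u<v$, let $e(u)$ be the number of $j\le l$ with $f_j\le u$. For such $u$ and $j\le l$, define
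$$z_u=H(y_u\mid y_{<u},x_{\le e(u)}),\qquad \iota_{uj}=I(y_u;x_j\mid y_{<u},x_{<j}),\qquad \eta_j=H(x_j\mid x_{<j},y_{<f_j}).$$
Put $z_u=0$ for $u\ge v$. The chain rule gives
$$\sum_{u<f_j}\iota_{uj}=H(x_j)-\eta_j,\qquad \sum_{f_j\le u<v}\iota_{uj}+H(x_j\mid x_{<j},y_{<v})=\eta_j.\tag{14}$$

We have $H(y_u\mid y_{<u})=z_u+\sum_{j\le e(u)}\iota_{uj}$, and $\lambda_u\ge m_j$ for all $u\ge f_j$. By (5) and the second identity in (14),
$$\begin{aligned}
D_v&=\sum_u\lambda_uz_u+\sum_{j\le l}\Big[\sum_{f_j\le u<v}\lambda_u\iota_{uj}+\lambda_vH(x_j\mid x_{<j},y_{<v})\Big]\\
&\ge\beta G(z)+\sum_{j\le l}m_j\eta_j .
\end{aligned}\tag{15}$$

It remains to bound $G(z)$. For $u<v$ we have $z_u=H(y_u\mid y_{<u},x_{\le l})+\sum_{e(u)<j\le l}\iota_{uj}$. The first identity in (14) then gives
$$z(P)=H(y_{<v}\mid x_{\le l})+\sum_{j\le l}\big(H(x_j)-\eta_j\big).\tag{16}$$

Let $A\in\mathcal A$. For $u\in A$ with $u<v$, the set $B=A\cap\{1,\dots,u\}$ is also a coalition. We claim that
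$$z_u\ \le\ H(y_u\mid y_{B\setminus\{u\}},x_{\le e(u)})\ \le\ H(y_u\mid y_{B\setminus\{u\}},x_{\le l})+\epsilon.\tag{17}$$
The first inequality removes conditioning. The second is trivial if $e(u)=l$. If $e(u)<l$, then no peer among $1,\dots,u$ demands layer $e(u)+1$, so $r(B)\le e(u)$. Since $y_B$ is a function of $K_B$, the two entropies differ by at most
$$I(K_B;x_{>e(u)}\mid x_{\le e(u)})\le I(K_B;x_{>r(B)}\mid x_{\le r(B)})\le\epsilon,$$
by the chain rule and iv). This proves (17).

Summing (17) over $u\in A$ with $u<v$ yields
$$z(A)\le H(y_{A\cap\{1,\dots,v-1\}}\mid x_{\le l})+k\epsilon\le H(y_{<v}\mid x_{\le l})+k\epsilon .$$
Subtracting this from (16) and minimizing over $A$ gives
$$G(z)\ge\sum_{j\le l}\big(H(x_j)-\eta_j\big)-k\epsilon .$$
By (15),
$$D_v\ge\sum_{j\le l}\Big[m_j\eta_j+\min\{m_j,\beta\}\big(H(x_j)-\eta_j\big)\Big]-\beta k\epsilon .$$
Each bracket is nondecreasing in $\eta_j$. Moreover $\eta_j\ge h_j$, because $y_{<f_j}$ is a function of $K_{<f_j}$. The lemma follows. ∎

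*Proof of Corollary 2.* (a) Here $G\equiv0$, so (2) forces $s_j=0$, and (1) is weakest at $g=0$. The scheme of Theorem 2 is then pure routing and uses no keys.

(b) Suppose $\mathbf L\in\mathcal R$, with witnesses $g,s_1,s_2$. Put $\gamma=\max_{A\in\mathcal A}g(A)=g(P)-G(g)$. Inequality (1) with $j=2$ gives $s_2\ge s$. Inequality (1) with $j=1$, together with (2), gives $-N_1\ge\gamma+s_1+s_2$. Hence $0\le\gamma\le-N_1-s$.

If $s=0$, then (10) is immediate. Otherwise (1) and (2) give $k_2s+g(X_2)\le k_2s_2\le G(g)$. Among the $d$ peers with capacities $c_1,\dots,c_d$, let $A$ consist of the $t$ with largest $g_i$. Each of the other $d-t$ has $g_i\le\gamma/t$, so
$$G(g)\le g(P\setminus A)\le g(X_2)+(d-t)\gamma/t+\sum_{i>d}c_i .$$
This proves (10).

Conversely, assume the stated conditions and put $\theta=(-N_1-s)/t\ge0$. Take $g_i=\min\{C_i,\theta\}$ outside $X_2$ and $g_i=0$ on $X_2$. Let $d$ be the larger of $t$ and the number of $c_i$ exceeding $\theta$. By (10),
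$$G(g)=(d-t)\theta+\sum_{i>d}c_i\ge k_2s .$$
Scale $g$ down until $G(g)=k_2s$. Then $g(P)\le k_2s+t\theta$, so $(s_1,s_2)=(0,s)$ satisfies (1) and (2). Finally $s\le L_2$, because $C_0\ge L_\Sigma$ implies $N_2\le(k_2-1)L_2$. ∎

*Proof of Lemma 5.* Let $K_Z,K_{Z'},K_A$ denote the current knowledge of the three sets, where the source's knowledge includes $x_j$. We track $\Phi=I(K_Z;K_{Z'}\mid K_A)$, which starts at zero because there are no shared keys.

A message within one of the three sets, from $A$, or to a node outside the three sets leaves $\Phi$ unchanged. A message $M$ from $Z$ to $A$ cannot increase it, since
$$I(K_Z;K_{Z'}\mid K_A,M)\le I(K_Z,M;K_{Z'}\mid K_A)=\Phi .$$
The same holds for a message from $Z'$ to $A$. Any other message increases $\Phi$ by at most its length. Such a message either passes between $Z$ and $Z'$ or comes from a node of capacity zero, and messages of the latter kind have total length $O(\epsilon)$.

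At the end, iii) and iv) give $\Phi\ge I(x_j;K_{Z'}\mid K_A)\ge H(x_j)-2\epsilon$. ∎
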